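# A Short Proof of Perfect Classification for Two Robust Classifiers in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roy, Ray Choudhury and Dutta (2022) introduced two classifiers for high dimension, low sample size (HDLSS) data. Their main theorem says that both misclassification probabilities vanish as the dimension grows, if the coordinates are weakly correlated and the marginals are separated on average. We give a short proof. The second classifier turns out to be a nearest centroid rule in the plane, so one second moment inequality bounds the error of each classifier. The bounds are explicit and uniform in the sample sizes. We also cover negative correlations, which the theorem permits but its published proof does not handle. The same planar identity gives the accompanying *ultrahigh-dimensional* result with no restriction on the dimension.

## 1 INTRODUCTION

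Two distributions $\mathbf F_1$ and $\mathbf F_2$ on $\mathbb R^p$ generate independent random samples $\mathbf X_1,\dots,\mathbf X_{n_1}$ and $\mathbf Y_1,\dots,\mathbf Y_{n_2}$, with $n_1,n_2\ge2$. An independent test point $\mathbf Z$ comes from $\mathbf F_j$ with probability $\pi_j>0$. A classifier achieves *perfect classification* if its probability of mislabeling $\mathbf Z$ tends to 0 as $p\to\infty$ with the sample sizes fixed.

Roy, Ray Choudhury and Dutta (2022), henceforth RRD, built two classifiers $\delta_1$ and $\delta_2$ from the kernel

$$\bar h_p(\mathbf u,\mathbf v)=\frac1p\sum_{k=1}^p h(u_k,v_k),\qquad h(u,v)=\frac1{2\pi}\sin^{-1}\frac{1+uv}{\sqrt{(1+u^2)(1+v^2)}}.$$

Their main result (RRD, Theorem 3.2) gives perfect classification for both without moment conditions. This article reproves it.

### 1.1 Literature Review

Hall et al. (2005) explained the HDLSS behavior of several classifiers through the concentration of Euclidean distances. Chan and Hall (2009) and Aoshima and Yata (2014) analyzed scale-adjusted rules, and second moment bounds are a standard tool in this area. Dutta and Ghosh (2016) represented each observation by its average distances to the classes and applied the nearest neighbor rule to these features. We borrow their representation. Ghosh et al. (2024) similarly viewed scale-adjusted nearest neighbor classifiers as linear rules in a plane of distance features.

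The proof in RRD has three stages. Their Lemma A.3 obtains convergence in probability of five sample averages from union bounds over the observations and Chebyshev's inequality. Their Lemma 3.1 passes to the discriminants by another union bound and the continuous mapping theorem. A last argument turns these limits into statements about errors. Roy et al. (2022) and Ray Choudhury et al. (2023) treat related classifiers, also through convergence in probability of the discriminants. We know of no other proof of the theorem.

### 1.2 Motivation

Two points need attention. The first is that the discriminant of $\delta_2$ is a sum of products of dependent statistics, so its mean and variance are awkward to compute.

The second is that the hypothesis of the theorem controls a *signed* sum of correlations between the variables $h(U_k,V_k)$, for independent observations $\mathbf U$ and $\mathbf V$. The proof needs the corresponding sum of covariances. After their equation (A.9), RRD bound each covariance by the correlation. This fails when the correlation is negative.

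**Example 1** *Let $\mathbf U$ and $\mathbf V$ independently take the values $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $\frac14,\frac14,\frac12$. The variables $h(U_k,V_k)=\frac14-\frac18\mathrm I[U_k\ne V_k]$, $k=1,2$, have correlation $-1/15$ and covariance $-1/4096$.*

**Example 2** *Let $\xi$ be a fair random sign. Put $W_k=\xi/4$ for odd $k$ and $W_k=-\xi/8$ for even $k$. For even $p$, we have $\sum_{k<l\le p}\mathrm{Corr}(W_k,W_l)=-p/2$, yet $p^{-1}\sum_{k\le p}W_k=\xi/16$ does not concentrate.*

Example 2 shows that boundedness of $h$ is not enough to repair the step.

### 1.3 Our Contribution

We settle the first point by writing the discriminant of $\delta_2$ as a difference of two squared distances. The triangle inequality then bounds the error directly. This removes the union bounds, the limit theorems for the discriminants and the continuous mapping argument. If the correlations in the hypothesis are taken in absolute value, which makes the published argument valid, a one-line variance bound completes the proof.

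For the signed hypothesis as stated, we replace that line by a variance formula used twice. The resulting proof

- covers the full statement of the theorem,
- uses the dependence assumption only within each class, and
- gives an explicit bound for all $p$ and all $n_1,n_2\ge2$.

Section 2 defines the classifiers and gives the planar identity. Section 3 states the results, and Section 4 adds some remarks. Complete proofs are in Supplementary A.

## 2 METHODOLOGY

### 2.1 The Classifiers $\delta_1$ and $\delta_2$

We keep the notation of RRD. For $\mathbf z\in\mathbb R^p$, both classifiers are functions of five averages:

$$\bar T_{11}=\frac{\sum_{i\ne i'}\bar h_p(\mathbf X_i,\mathbf X_{i'})}{n_1(n_1-1)},\qquad \bar T_{12}=\frac{\sum_{i,i'}\bar h_p(\mathbf X_i,\mathbf Y_{i'})}{n_1n_2},\qquad \bar T_{22}=\frac{\sum_{i\ne i'}\bar h_p(\mathbf Y_i,\mathbf Y_{i'})}{n_2(n_2-1)},$$

$$\bar T_1(\mathbf z)=\frac1{n_1}\sum_i\bar h_p(\mathbf X_i,\mathbf z),\qquad \bar T_2(\mathbf z)=\frac1{n_2}\sum_i\bar h_p(\mathbf Y_i,\mathbf z).\tag{2.1}$$

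Suppressing $\mathbf z$, put $\bar L_j=\bar T_{jj}-2\bar T_j$, $\bar L=\bar L_2-\bar L_1$ and

$$\bar\theta=\tfrac12(\bar T_{11}-2\bar T_{12}+\bar T_{22})(\bar L_2-\bar L_1)+\tfrac12(\bar T_{22}-\bar T_{11})(\bar L_2+\bar L_1+2\bar T_{12}).\tag{2.2}$$

The rule $\delta_1$ chooses class 1 exactly when $\bar L>0$, and $\delta_2$ does so exactly when $\bar\theta>0$. Their misclassification probabilities, taken over the training sample and the test point, are $\Delta_1$ and $\Delta_2$.

For independent $\mathbf U\sim\mathbf F_j$ and $\mathbf V\sim\mathbf F_{j'}$, write $\bar\tau_p(j,j')=\mathrm E[\bar h_p(\mathbf U,\mathbf V)]$. The separation between the classes is measured by

$$\bar\tau_p=\{\bar\tau_p(1,1)-\bar\tau_p(1,2)\}+\{\bar\tau_p(2,2)-\bar\tau_p(1,2)\},$$

$$\bar\psi_p=\{\bar\tau_p(1,1)-\bar\tau_p(1,2)\}^2+\{\bar\tau_p(2,2)-\bar\tau_p(1,2)\}^2\ \ge\ \bar\tau_p^2/2.\tag{2.3}$$

### 2.2 A Nearest Centroid Form of $\delta_2$

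Represent $\mathbf z$ by the point $(\bar T_1,\bar T_2)$ of the plane. Represent the training observations in the same way, leaving each out of its own average. The two class centroids are then $(\bar T_{11},\bar T_{12})$ and $(\bar T_{12},\bar T_{22})$, and the displacements of $\mathbf z$ from them are

$$\mathbf D_1=(\bar T_1-\bar T_{11},\ \bar T_2-\bar T_{12}),\qquad \mathbf D_2=(\bar T_1-\bar T_{12},\ \bar T_2-\bar T_{22}).$$

**Lemma 2.1** *We have $\bar\theta=\|\mathbf D_2\|^2-\|\mathbf D_1\|^2$.*

Thus $\delta_2$ picks the nearer centroid. Unlike $\bar\theta$, the vectors $\mathbf D_1$ and $\mathbf D_2$ are linear in the five averages.

## 3 ASYMPTOTIC PROPERTIES

### 3.1 Perfect Classification in HDLSS Settings

Throughout, $\mathbf U\sim\mathbf F_j$ and $\mathbf V\sim\mathbf F_{j'}$ are independent. The assumptions of RRD are the following.

A1. For $j,j'\in\{1,2\}$, $\ \sum_{1\le k<l\le p}\mathrm{Corr}\big(h(U_k,V_k),h(U_l,V_l)\big)=o(p^2)$.

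A2. $\liminf_p\bar\tau_p>0$.

We first bound the errors in terms of the single quantity

$$\sigma_p^2=\max_{j,j'}\mathrm{Var}[\bar h_p(\mathbf U,\mathbf V)].$$

**Lemma 3.1** *If $\bar\tau_p>0$, then*

*(a) $\Delta_1\le36\sigma_p^2/\bar\tau_p^2$, and*

*(b) $\Delta_2\le32\sigma_p^2/\bar\psi_p$.*

It remains to show that $\sigma_p\to0$. Since $|h|\le\frac14$,

$$\sigma_p^2\le\max_{j,j'}\frac1{16p^2}\sum_{k,l=1}^p\big|\mathrm{Corr}\big(h(U_k,V_k),h(U_l,V_l)\big)\big|.\tag{3.1}$$

This finishes the argument if A1 is read with absolute values. For A1 as written, define

$$\rho_p=\max_{j=j'}\frac1{p^2}\sum_{k,l=1}^p\mathrm{Corr}\big(h(U_k,V_k),h(U_l,V_l)\big),$$

where the maximum is over the two within-class cases.

**Lemma 3.2** *For all $\mathbf F_1$ and $\mathbf F_2$, we have $\rho_p\ge0$ and $\sigma_p^2\le\sqrt{\rho_p}/8$.*

The two lemmas give Theorem 3.2 of RRD, together with a rate.

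**Theorem 3.3** *Whenever $\bar\tau_p>0$,*

$$\max\{\Delta_1,\Delta_2\}\le\frac{8\sqrt{\rho_p}}{\bar\tau_p^2}.$$

*In particular, under* A1 *and* A2, *both $\Delta_1\to0$ and $\Delta_2\to0$ as $p\to\infty$, uniformly in $\pi_1$ and in $n_1,n_2\ge2$.*

### 3.2 Behavior for Increasing Sample Size

Theorem 3.3 already allows the sample sizes to vary with $p$. RRD also compare each classifier with an oracle, without assuming A1 or A2. Lemma 2.1 shortens that comparison too.

For fixed $\mathbf z$, replace the five averages in $\bar L(\mathbf z)$ and $\bar\theta(\mathbf z)$ by their expectations, and call the results $\bar L^0(\mathbf z)$ and $\bar\theta^0(\mathbf z)$. Let $\Delta_1^0$ and $\Delta_2^0$ be the misclassification probabilities of the rules with these discriminants. Put $n_0=\min\{n_1,n_2\}$.

**Theorem 3.4** *For every $p$ and every $\eta>0$,*

*(a) $|\Delta_1-\Delta_1^0|\le10e^{-n_0\eta^2/32}+\mathrm P\big[|\bar L^0(\mathbf Z)|<\eta\big]$, and*

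*(b) $|\Delta_2-\Delta_2^0|\le10e^{-n_0\eta^2/32}+\mathrm P\big[|\bar\theta^0(\mathbf Z)|<\eta\big]$.*

Let $n=n_1+n_2$, suppose that $n_1/n\to\pi_1$, and take $\eta=n^{-\gamma}$ with $0<\gamma<\frac12$. The exponential term is then $O(e^{-Bn^{1-2\gamma}})$ for some $B>0$. This implies Theorem 3.5 of RRD, which has the larger term $O(e^{-B\{n^{1-2\gamma}-n^\beta\}})$ and assumes $\log p=O(n^\beta)$ with $\beta<1-2\gamma$.

## 4 CONCLUDING REMARKS

Lemmas 2.1 and 3.1 hold for any symmetric square-integrable kernel. The formula for $h$ matters only in Lemma 3.2, where correlations may cancel.

The explicit bounds also cover weak signals. For independent coordinates, (3.1) gives $\sigma_p^2\le1/(16p)$, so both errors are at most $4/(p\bar\tau_p^2)$. In that case A2 can be weakened to $\sqrt p\,\bar\tau_p\to\infty$, in agreement with a remark made without proof at the end of RRD. Our results are upper bounds, and we make no claim about the ordering of $\Delta_1$ and $\Delta_2$, which RRD discuss separately.

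## Bibliography

Aoshima, M. and Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Annals of the Institute of Statistical Mathematics*, 66:983–1010.

Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika*, 96(2):469–478.

Dutta, S. and Ghosh, A. K. (2016). On some transformations of high dimension, low sample size data for nearest neighbor classification. *Machine Learning*, 102(1):57–83.

Ghosh, A., Ghoshal, D., Banerjee, B., and Ghosh, A. K. (2024). On high-dimensional modifications of the nearest neighbor classifier. arXiv:2407.05145.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773.

Hall, P., Marron, J. S., and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society Series B*, 67(3):427–444.

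Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325.

Li, Z. and Zhang, Y. (2020). On a projective ensemble approach to two sample test for equality of distributions. In *International Conference on Machine Learning*, pages 6020–6027. PMLR.

Lyons, R. (2013). Distance covariance in metric spaces. *Annals of Probability*, 41(5):3284–3305.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.

Ray Choudhury, J., Saha, A., Roy, S., and Dutta, S. (2023). Robust classification of high-dimensional data using data-adaptive energy distance. In *ECML PKDD*. arXiv:2306.13985.

Ray Choudhury, J. and Xie, Y. (2026). High-dimensional robust change-point detection via angular kernel statistics. arXiv:2605.25855.

Roy, S., Ray Choudhury, J., and Dutta, S. (2022). On some fast and robust classifiers for high dimension, low sample size data. In *International Conference on Artificial Intelligence and Statistics*, PMLR 151. Cited as RRD.

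Roy, S., Sarkar, S., Dutta, S., and Ghosh, A. K. (2022). On generalizations of some distance based classifiers for HDLSS data. *Journal of Machine Learning Research*, 23(14):1–41.

Székely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 35(6):2769–2794.

# Supplementary Material

## A MATHEMATICAL DETAILS AND PROOFS

**Proof of Lemma 2.1**

Collecting the coefficients of $\bar L_1$ and $\bar L_2$ in (2.2) gives

$$\bar\theta=(\bar T_{22}-\bar T_{12})(\bar T_{22}+\bar T_{12}-2\bar T_2)-(\bar T_{11}-\bar T_{12})(\bar T_{11}+\bar T_{12}-2\bar T_1).$$

Apply $(x-y)(x+y-2t)=(t-x)^2-(t-y)^2$ to each product. □

**Proof of Lemma 3.1**

Condition on $\mathbf Z\sim\mathbf F_1$. Each statistic in (2.1) averages values of $\bar h_p$ at pairs of independent observations. By the triangle inequality in $L^2$, each has standard deviation at most $\sigma_p$. The means are $\mathrm E\bar T_{jj'}=\bar\tau_p(j,j')$ and $\mathrm E\bar T_j=\bar\tau_p(1,j)$.

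(a) The discriminant $\bar L=\bar T_{22}-\bar T_{11}+2\bar T_1-2\bar T_2$ has mean $\bar\tau_p$ and standard deviation at most $6\sigma_p$. Chebyshev's inequality gives $\mathrm P[\bar L\le0]\le36\sigma_p^2/\bar\tau_p^2$.

(b) We have $\mathrm E\mathbf D_1=\mathbf 0$ and $\|\mathrm E\mathbf D_2\|^2=\bar\psi_p$. If $\bar\theta\le0$, then $\|\mathbf D_2\|\le\|\mathbf D_1\|$ by Lemma 2.1, and so

$$\bar\psi_p\le\big(\|\mathbf D_2\|+\|\mathbf D_2-\mathrm E\mathbf D_2\|\big)^2\le2\|\mathbf D_1-\mathrm E\mathbf D_1\|^2+2\|\mathbf D_2-\mathrm E\mathbf D_2\|^2.$$

Each of the four coordinates of $\mathbf D_1$ and $\mathbf D_2$ has variance at most $4\sigma_p^2$, so the right side has mean at most $32\sigma_p^2$. Markov's inequality gives $\mathrm P[\bar\theta\le0]\le32\sigma_p^2/\bar\psi_p$.

Exchanging the classes changes the signs of $\bar L$ and $\bar\theta$ and preserves $\bar\tau_p$, $\bar\psi_p$ and $\sigma_p$. Since ties were counted as errors, the same bounds hold for $\mathbf Z\sim\mathbf F_2$. Average over the two classes. □

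**Proof of Lemma 3.2**

We write $h$ as an average of products of signs. The argument of $\sin^{-1}$ in $h$ equals $\cos(\tan^{-1}u-\tan^{-1}v)$. Hence

$$4h(u,v)=1-\frac2\pi\big|\tan^{-1}u-\tan^{-1}v\big|=\int\mathrm{sgn}(u-x)\,\mathrm{sgn}(v-x)\,\frac{dx}{\pi(1+x^2)},\tag{A.1}$$

because the two signs are opposite exactly when $x$ lies between $u$ and $v$.

Let $\mu$ be the law of $s=(k,x)$, where $k$ is uniform on $\{1,\dots,p\}$ and $x$ is an independent standard Cauchy variable. Put $f_s(\mathbf u)=\mathrm{sgn}(u_k-x)$. For $\mathbf U\sim\mathbf F_j$, define

$$C_j(s,t)=\mathrm{Cov}\big(f_s(\mathbf U),f_t(\mathbf U)\big),\qquad M_j(s,t)=\mathrm Ef_s(\mathbf U)\,\mathrm Ef_t(\mathbf U).$$

Given weights $w_1,\dots,w_p$, write $w_s=w_k$ for $s=(k,x)$. By (A.1), $\frac4p\sum_kw_kh(U_k,V_k)=\int w_sf_s(\mathbf U)f_s(\mathbf V)\,d\mu(s)$. Independence of $\mathbf U$ and $\mathbf V$ and Fubini's theorem give

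$$\mathrm{Var}\Big[\frac4p\sum_kw_kh(U_k,V_k)\Big]=\iint w_sw_t\big\{(C_j+M_j)(C_{j'}+M_{j'})-M_jM_{j'}\big\}\,d\mu(s)\,d\mu(t).\tag{A.2}$$

*First take $j=j'$ and $w_k=1/\{4\,\mathrm{sd}[h(U_k,V_k)]\}$.* Then $w_k\ge1$, since $|h|\le\frac14$. (If some $h(U_k,V_k)$ is constant and its correlations are read as 0, take $w_k=1$.) The left side of (A.2) is the average of the $p^2$ correlations, so it is at most $\rho_p$. The expression in braces is $C_j^2+2C_jM_j$, and

$$\iint w_sw_t\,C_jM_j\,d\mu\,d\mu=\mathrm{Var}\Big[\int w_s\,\mathrm E[f_s(\mathbf U)]\,f_s(\mathbf U)\,d\mu(s)\Big]\ge0.$$

Dropping this term and using $w_sw_t\ge1$, we obtain

$$\iint C_j^2\,d\mu\,d\mu\le\rho_p\qquad\text{for }j=1,2.\tag{A.3}$$

*Now take any $j,j'$ and $w_k=1$.* The expression in braces is $C_j(C_{j'}+M_{j'})+M_jC_{j'}$. Both $M_j$ and $C_{j'}+M_{j'}=\mathrm E[f_s(\mathbf V)f_t(\mathbf V)]$ lie in $[-1,1]$. The Cauchy–Schwarz inequality and (A.3) therefore give

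$$16\,\mathrm{Var}[\bar h_p(\mathbf U,\mathbf V)]\le\iint\big(|C_j|+|C_{j'}|\big)\,d\mu\,d\mu\le2\sqrt{\rho_p}.\qquad\square$$

The ingredients of this lemma are known. Averaging over random thresholds, as in (A.1), underlies the kernel of Li and Zhang (2020) and the angular kernel used by Ray Choudhury and Xie (2026). The split into $C_j^2$ and $2C_jM_j$ is the variance decomposition of Hoeffding (1948). Up to a constant, the integral in (A.3) is an average of squared distance covariances between the transformed coordinates $\tan^{-1}U_k$ (Székely et al., 2007; Lyons, 2013).

**Proof of Theorem 3.3**

Lemma 3.1, (2.3) and Lemma 3.2 give $\max\{\Delta_1,\Delta_2\}\le64\sigma_p^2/\bar\tau_p^2\le8\sqrt{\rho_p}/\bar\tau_p^2$. Under A1, $\rho_p\le1/p+o(1)\to0$. Under A2, $\bar\tau_p$ is bounded away from 0 for large $p$. □

**Proof of Theorem 3.4**

We use the inequality of McDiarmid (1989). If $g$ is a function of independent arguments, and changing the $i$-th argument changes $g$ by at most $b_i$, then

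$$\mathrm P\big[|g-\mathrm Eg|\ge\epsilon\big]\le2\exp\Big(-2\epsilon^2\Big/\sum_ib_i^2\Big).$$

RRD apply it coordinate by coordinate. We apply it to whole observations, as is usual for kernel statistics (Gretton et al., 2012).

Fix $\mathbf z$. Changing one observation of class $j$ moves $\bar T_{jj}$ by at most $1/n_j$, moves $\bar T_{12}$ and $\bar T_j$ by at most $1/(2n_j)$, and leaves the other two averages unchanged. So $\sum_ib_i^2\le1/n_0$ for each of the five averages. Outside an event of probability at most $10e^{-n_0\eta^2/32}$, all five differ from their means by less than $\eta/8$.

In that case $|\bar L-\bar L^0|<\eta$. Also, each of the four coordinates of $\mathbf D_1$ and $\mathbf D_2$ differs from its mean by less than $\eta/4$. These coordinates lie in $[-\frac12,\frac12]$, where squaring is 1-Lipschitz. Lemma 2.1 is an algebraic identity, so it also gives $\bar\theta^0=\|\mathrm E\mathbf D_2\|^2-\|\mathrm E\mathbf D_1\|^2$. Hence $|\bar\theta-\bar\theta^0|<\eta$.

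Each classifier then agrees with its oracle at $\mathbf z$, unless the oracle discriminant has absolute value less than $\eta$. Two misclassification probabilities differ by at most the probability that the rules disagree. Integrating over $\mathbf z$ proves (a) and (b). □
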